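# A stretched-exponential lower bound for solving nonmonotone equilibrium problems with few stored half-spaces, with applications to feasibility and fixed point problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection algorithms for nonmonotone equilibrium problems with a Minty solution keep every half-space that they generate. We prove that no method with little memory can match what these half-spaces make possible. Consider bifunctions given by bounded Lipschitz operators on the unit ball of $\mathbb R^d$. If all half-spaces are kept, then $O(d\ln(1/\varepsilon))$ evaluations give an $\varepsilon$-solution. Now let $0<\beta<1/4$, let $d$ be large and let $\varepsilon\le d^{-50}$. We show that every randomized algorithm with at most $d^{5/4-\beta}\ln(1/\varepsilon)$ bits of memory, or about $d^{1/4-\beta}$ vectors, needs
$$\exp\Big(\min\Big\{d^{\beta/5},\ \tfrac{\beta}{75}\sqrt{\ln d\,\ln(1/\varepsilon)}\Big\}\Big)$$
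evaluations in the worst case. The bound holds for one fixed smooth operator, evaluated exactly, with a unique solution. It also holds for convex feasibility with a time-independent separation oracle and for fixed points of quasi-nonexpansive mappings.

**MSC:** 65K15; 90C33; 68Q17; 47H10

**Keywords:** Nonmonotone equilibrium problems; Minty solution; Half-space methods; Limited memory; Oracle complexity

## 1 Introduction

Let $C$ be a nonempty closed convex subset of $\mathbb R^d$, and let $\psi_1,\dots,\psi_N$ be bifunctions with $\psi_i(x,x)=0$. The common equilibrium problem asks for a point $x\in C$ such that
$$\psi_i(x,y)\ge0\quad\text{for all }y\in C,\ i=1,\dots,N.\tag{1.1}$$
For $N=1$ this is the problem of Muu and Oettli [13]. In place of monotonicity, one assumes that there is a common Minty solution, that is, a point $x^*\in C$ such that
$$\psi_i(y,x^*)\le0\quad\text{for all }y\in C,\ i=1,\dots,N.\tag{1.2}$$

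In 2015, Ye and He [19] gave a convergent projection method for variational inequalities under this assumption. In 2016, Dinh and Kim [7] treated equilibrium problems, and in 2018 Iyiola et al. [10] added an inertial term. In 2021, Suantai et al. [16] proposed a parallel inertial version with Armijo line search for (1.1). These methods find a half-space $H_t$ containing the Minty solutions and set
$$C_{t+1}=C_t\cap H_t,$$
so their memory grows at every iteration.

In 2025, Anagnostides et al. [1] showed that such half-spaces yield a running time polynomial in $d$ and $\ln(1/\varepsilon)$. Their ellipsoid method stores a $d\times d$ matrix. Extragradient methods store a few vectors, but their complexity bounds are polynomial in $1/\varepsilon$. One may therefore ask whether inertial terms, line searches, aggregated half-spaces or any other device can replace the stored half-spaces.

Woodworth and Srebro [18] raised the corresponding question for convex minimization. Marsden et al. [11] proved that $d^{5/4-\delta}$ bits of memory force $\tilde\Omega(d^{1+4\delta/3})$ queries. This was strengthened in [3, 5, 12], with bounds that remain polynomial in $d$. For convex feasibility with $e^{-d^{o(1)}}\le\varepsilon\le d^{-1/2}$, Blanchard [2] obtained lower bounds polynomial in $1/\varepsilon$. For randomized algorithms, they apply to memory exponents below $5/4$. Exponential tradeoffs for feasibility at high accuracy are also the subject of the recent preprint [20]. We have not compared its oracle model with ours, and nothing below depends on it.

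The oracle in [2] depends on the iteration: its separating vectors are resampled as the algorithm runs. A bifunction cannot do this, since it gives the same answer whenever a point is revisited. An algorithm can therefore use it as a read-only memory. By storing one point near which many different half-spaces are returned, it may recover all of them by perturbing that point. A low-dimensional subspace can serve the same purpose. Both obstacles are described in [2, Sect. 3.1].

In this paper we overcome these obstacles for nonmonotone problems. Theorem 3.7 concerns one fixed smooth operator on the unit ball. It shows that, for $0<\beta<1/4$, large $d$ and sufficiently small $\varepsilon$, a method that keeps $d^{1/4-\beta}$ vectors at working precision needs $\exp(d^{\beta/5})$ evaluations. For example, take $\beta=1/8$ and $\varepsilon=\exp(-d^{1/16})$. Then $O(d^{17/16})$ evaluations suffice when all half-spaces are kept, whereas $\exp(d^{1/40})$ are necessary with $d^{19/16}$ bits.

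The main new tool is a rule that reads the progress of the algorithm from the query point itself. The rule is a fixed function of that point, yet it takes few values near *every* low-dimensional subspace (Lemma 3.5). We combine it with a hierarchy of hidden subspaces and a count of robustly independent queries, which follow [2, 11].

## 2 Preliminaries

From now on $C$ is the closed unit ball of $\mathbb R^d$, and $P_V$ denotes the projection onto a closed convex set $V$. We consider bifunctions
$$\psi_i(x,y)=\langle F_i(x),y-x\rangle .\tag{2.1}$$
For continuous $F_i$ they are jointly continuous and convex in $y$, as required in [7, 10, 16].

**Definition 2.1** Problem (1.1) with bifunctions (2.1) is *admissible* if each $F_i:\mathbb R^d\to\mathbb R^d$ is $1$-Lipschitz, $\|F_i\|\le1$, and (1.2) has a solution. A point $x\in C$ is an *$\varepsilon$-solution* if $\psi_i(x,y)\ge-\varepsilon$ for all $y\in C$ and all $i$.

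The next model is that of [18], with randomness added.

**Definition 2.2** An *$M$-bit algorithm* has a random seed $\omega$, a fixed initial state $z_1\in\{0,1\}^M$, and measurable maps $\phi_t,\Phi_t$. It generates
$$x_t=\phi_t(z_t,\omega)\in\mathbb R^d,\qquad z_{t+1}=\Phi_t\big(z_t,F_1(x_t),\dots,F_N(x_t),\omega\big)\in\{0,1\}^M .$$
After $t$ evaluations its output is $x_{t+1}$. We call all the points $x_t$, including the output, *queries*.

The seed and the iteration counter are free, and the computation inside $\phi_t$ and $\Phi_t$ is unrestricted. One evaluation reveals the functions $\psi_i(x_t,\cdot)$ exactly.

A matrix or vector is called *Gaussian* if its entries are independent standard normal variables.

**Lemma 2.3** ([17, Chaps. 2 and 6])

(i) *If $G$ is an $a\times b$ Gaussian matrix, then $\mathbb P(\|G\|>\sqrt a+\sqrt b+t)\le e^{-t^2/2}$ for $t>0$.*

(ii) *If $g\in\mathbb R^w$ is Gaussian and $0<\theta<1$, then $\mathbb P\big(\big|\|g\|^2/w-1\big|>\theta\big)\le2e^{-w\theta^2/8}$.*

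**Lemma 2.4** *Let $G$ be an $a\times n$ Gaussian matrix, where $a\ge n\ge k$. The probability that $\|Gu\|\le\lambda\|u\|$ on some $k$-dimensional subspace is at most $n^k(\lambda\sqrt n)^{k(a-n)}$.*

*Proof* Let the columns of an $n\times k$ matrix $Z$ span such a subspace. Choose a set $I$ of $k$ rows that maximizes $|\det Z_I|$. By Cramer's rule the entries of $ZZ_I^{-1}$ lie in $[-1,1]$, and its rows in $I$ form the identity matrix. Hence each column of $G$ with index in $I$ is within $\lambda\sqrt n$ of the span of the columns outside $I$.

Fix $I$ and condition on the columns outside it. Choose $a-n$ orthonormal vectors orthogonal to them. The $k(a-n)$ coordinates of the remaining columns along these vectors are independent standard normal variables. Each lies in $[-\lambda\sqrt n,\lambda\sqrt n]$ with probability at most $\lambda\sqrt n$. Summing over $I$ gives the bound. □

**Lemma 2.5** *Under each of two laws $\mathbb P$ and $\mathbb P'$, let at most $Q$ vectors be drawn in turn, with the same stopping rule. Suppose that each vector is conditionally normal with covariance $\sigma^2I$. Suppose also that, for every history, the two conditional means differ by at most $\Delta$. If $Q\Delta^2\le\sigma^2$, then $\mathbb P(\mathcal E)\le\sqrt{e\,\mathbb P'(\mathcal E)}$ for every event $\mathcal E$.*

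*Proof* The likelihood ratio is a product of at most $Q$ factors. Under $\mathbb P'$, each has conditional second moment at most $\exp(\Delta^2/\sigma^2)$. The ratio therefore has second moment at most $e$, and the Cauchy–Schwarz inequality applies. □

Given $0<h<1$, consider the $d+1$ grids of open cubes with vertices $h\big(\mathbb Z^d+\frac{i}{d+1}(1,\dots,1)\big)$, $0\le i\le d$. A *cell* is a cube of one of these grids that meets $C$. We identify a cell with its center $v$. There are at most $(d+1)(4/h)^d$ cells, and each point lies in at most $d+1$ of them.

**Lemma 2.6** *There are smooth functions $\chi_v:\mathbb R^d\to[0,1]$, each supported in its cell $v$, such that $\sum_v\chi_v\ge1$ on $C$ and $\|\nabla\chi_v\|\le4(d+1)\sqrt d/h$.*

*Proof* Choose a smooth $\chi:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$, with $|\chi'|\le4(d+1)$ and $\chi(t)=1$ for $|t|\le\frac12-\frac1{2(d+1)}$. Let $\chi_v(x)$ be the product of the values of $\chi$ at the coordinates of $(x-v)/h$. Each coordinate of $x$ is closer than $h/(2d+2)$ to a grid value for at most one grid. There are $d$ coordinates and $d+1$ grids, so some $\chi_v(x)$ equals $1$ when $x\in C$. □

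## 3 Main results

We first record what can be done when all half-spaces are kept. The following algorithm combines the center of gravity method with the extra step of [1]. It is included only for comparison. Let $0<\varepsilon\le1/2$.

**Algorithm 3.1**

*Step* 1: Set $C_1=C$ and $t:=1$.

*Step* 2: Let $s_t$ be the center of gravity of $C_t$. If $s_t$ is an $\varepsilon$-solution, then stop.

*Step* 3: From a fixed $(\varepsilon/4)$-net of $C$, choose $u_t$ with $\min_i\psi_i(s_t,u_t)\le-3\varepsilon/4$. Set $v_t=s_t+\frac\varepsilon8(u_t-s_t)$.

*Step* 4: Choose $i$ maximizing $\langle F_i(v_t),s_t-u_t\rangle$. Let $w_t$ be a point nearest to $F_i(v_t)$ in a fixed $(\varepsilon^2/128)$-net of $C$.

*Step* 5: Set $C_{t+1}=C_t\cap\{x:\langle w_t,x-s_t\rangle\le0\}$, set $t\leftarrow t+1$, and go to Step 2.

**Proposition 3.2** *For every admissible problem, Algorithm 3.1 finds an $\varepsilon$-solution with $O(d\ln(1/\varepsilon))$ evaluations and $O(d^2\ln^2(1/\varepsilon))$ bits.*

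*Proof* The Lipschitz condition gives $\langle F_i(v_t),s_t-u_t\rangle\ge\varepsilon/4$ in Step 4. By (1.2),
$$\langle F_i(v_t),s_t-x^*\rangle\ge\langle F_i(v_t),s_t-v_t\rangle\ge\varepsilon^2/32 .$$
Thus $\langle w_t,s_t-x^*\rangle\ge\varepsilon^2/64$, and every $C_t$ contains $x^*+\frac{\varepsilon^2}{128}(C-x^*)$. By Grünbaum's inequality [9], $\operatorname{vol}C_{t+1}\le(1-1/e)\operatorname{vol}C_t$. This bounds the number of iterations. Only net points are stored, and each takes $O(d\ln(1/\varepsilon))$ bits. □

We now turn to the lower bound, for which $N=1$. Fix $0<\beta<1/4$ and let $0<\varepsilon\le d^{-50}$. Throughout, $d$ is sufficiently large in terms of $\beta$ alone. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $\varepsilon$ and in the algorithm.

The number of levels $P$, the gain per level $r$, and the resulting number of queries $T$ are
$$P=\Big\lfloor\min\Big\{d^{\beta/5},\sqrt{\tfrac{\ln(1/\varepsilon)}{50\ln d}}\Big\}\Big\rfloor,\qquad r=\lceil d^{\beta/5}\rceil,\qquad T=r^P .$$
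Then $P\ge1$ and
$$T\ge T_\beta(d,\varepsilon):=\exp\Big(\min\Big\{d^{\beta/5},\ \tfrac{\beta}{75}\sqrt{\ln d\,\ln(1/\varepsilon)}\Big\}\Big).\tag{3.1}$$
The dimensions used in the proof are
$$m=\lfloor d/(2P)\rfloor,\qquad k=\lceil360P^2d^{1/4-\beta}\rceil,\qquad n_0=6Pk,\qquad n=rn_0 .$$
The parameters of the labelling rule are
$$Q=(d+1)T,\qquad \ell=\lceil\log_2(Q+1)\rceil+1,\qquad s=\lceil5n^2\log_2d\rceil,$$
$$\theta=\frac1{12\sqrt s},\qquad q=2s\ell,\qquad w=24\ell/\theta^2=3456s\ell .$$
Finally, for $1\le p\le P+1$, the scales are
$$\lambda=\varepsilon^{1/(15P)},\qquad\tau_p=\lambda^{5(P+1-p)},\qquad\sigma_p=\lambda\tau_p,\qquad\rho_p=\lambda^2\tau_p,\qquad h=\lambda^3\tau_1 .$$

We have $m\ge d/(3P)\ge d^{1-\beta/5}/3$, $n=O(d^{1/4-\beta/5})$ and $\ell=O(P\ln d)$. Hence $qw=O(d^{1-2\beta/5}\ln^4d)$, and
$$n\le\min\{m/4,\ d/32\},\qquad qw\le m/4,\qquad s\le\sqrt d,\qquad\theta\ge6/d .\tag{3.2}$$
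Moreover, $\ln(1/\lambda)\ge\frac{10}3P\ln d$ and $r\le d^{1/3}$. Together with the choice of $k$, this gives
$$\lambda\le\frac1{Td^3},\qquad\frac{km}8\ln\frac1\lambda\ \ge\ M_0:=d^{5/4-\beta}\ln\frac1\varepsilon .\tag{3.3}$$

**Construction 3.3**

*Step* 1: Draw independently:

- Gaussian $m\times d$ matrices $A_1,\dots,A_P$;
- Gaussian $w\times m$ matrices $U_1,\dots,U_Q$;
- a Gaussian vector $\zeta_{p,v}\in\mathbb R^m$ for every $p\le P$ and every cell $v$.

Put $B_c=U_c^{\mathsf T}U_c/w$ for $c\le Q$, and $B_{Q+1}=I$. Let $x^*$ be the normalized projection of the first coordinate vector $e_1$ onto $\bigcap_p\ker A_p$.

*Step* 2: Put $D_c(y)=\langle(B_c-I)y,y\rangle$. For a unit vector $y\in\mathbb R^m$, let
$$a(y)=1+\max\{c\le Q:|D_c(y)|>\tfrac12\},\qquad b(y)=1+\max\{c\le Q:|D_c(y)|>\theta\},$$
where $\max\emptyset=0$. The *label* $J(y)$ is the integer in $[a(y),b(y)]$ divisible by the highest power of $2$.

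*Step* 3: For each cell $v$, put $y_p(v)=A_pv+\sigma_p\zeta_{p,v}$. The *level* of $v$ is the least $p\le P$ with $\|y_p(v)\|>\tau_p$. If there is no such $p$, the level is $P+1$. A cell of level $P+1$ with $\langle v,e_1\rangle>1/8$ is *accepting*.

*Step* 4: If $v$ has level $p\le P$, let $y=y_p(v)/\|y_p(v)\|$, call $J(y)$ the label of $v$, and put
$$g_v(x)=A_p^{\mathsf T}B_{J(y)}\,y .$$
If $v$ is accepting, put $g_v(x)=x-x^*$. For the remaining cells, put $g_v(x)=-e_1$.

*Step* 5: Define $F(x)=hd^{-5}\sum_v\chi_v(x)g_v(x)$.

**Remark 3.4** (1) The label is unique, since one of any two consecutive multiples of $2^\nu$ is a multiple of $2^{\nu+1}$. As $J(y)\ge a(y)$, we always have
$$\langle B_{J(y)}y,y\rangle\ge\tfrac12 .\tag{3.4}$$

(2) A vector $y$ chosen without knowledge of $B_c$ has $|D_c(y)|\le\theta$ with high probability. To make $\langle B_cy,y\rangle$ small, an algorithm must make $|D_c(y)|$ large, and this is visible in its query. The label thus takes the place of the iteration counter in [2]. All random objects are drawn once, before the algorithm starts.

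The next lemma is the core of the argument. Its determinant estimate is the one used for the eluder dimension [15]. Selecting by powers of $2$ is in the spirit of deterministic coin tossing [6]. Colorings for which it is hard to find several colors near one point are studied in [8]; here we must control entire subspaces.

**Lemma 3.5** *Suppose that $\|B_c\|\le d$ for all $c$. Let $W\subset\mathbb R^m$ be any subspace of dimension at most $n$. Then $J$ takes at most $q$ values on the set of unit vectors within distance $3d^{-2}$ of $W$.*

*Proof* We first show that the intervals $[a(y),b(y)]$ of these vectors do not include $s+1$ pairwise disjoint ones. Otherwise there are $y_0,\dots,y_s$ with $b(y_{j-1})<a(y_j)$ for $1\le j\le s$. Put $c_j=a(y_j)-1\ge1$. For $i<j$ we have $c_j\ge b(y_i)$, so
$$|D_{c_j}(y_j)|>\tfrac12,\qquad|D_{c_j}(y_i)|\le\theta\quad(i<j).$$
Replacing $y_i$ by $y_i'=P_Wy_i$ changes each of these values by at most $6/d\le\theta$.

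Consider the space of symmetric operators on $W$ with the trace inner product. Its dimension is at most $n^2$. Let $Y_i=y_i'(y_i')^{\mathsf T}$, and let $E_j$ be the compression of $B_{c_j}-I$ to $W$. In this space $\|Y_i\|\le1$, $\|E_j\|^2\le nd^2$, and
$$|\langle E_j,Y_j\rangle|\ge\tfrac14,\qquad|\langle E_j,Y_i\rangle|\le2\theta\quad(i<j).$$
Define the positive definite operators $G_j=d^{-3}I+\sum_{1\le i<j}Y_i\otimes Y_i$. By (3.2),
$$\langle G_jE_j,E_j\rangle\le\frac nd+4s\theta^2\le\frac1{32}+\frac1{36}<\frac1{16}.$$
The Cauchy–Schwarz inequality gives $\langle G_j^{-1}Y_j,Y_j\rangle\ge1$, and hence $\det G_{j+1}\ge2\det G_j$. Therefore
$$2^s\le\frac{\det G_{s+1}}{\det G_1}\le(1+sd^3)^{n^2}\le d^{4n^2},$$
which contradicts the choice of $s$.

By choosing right endpoints greedily, we now obtain at most $s$ integers that together meet all the intervals. Suppose that $[a(y),b(y)]$ contains the integer $z$, and let $2^\nu$ be the highest power of $2$ dividing $J(y)$. Then $J(y)$ is the only multiple of $2^\nu$ in this interval. It therefore equals $2^\nu\lfloor z/2^\nu\rfloor$ or $2^\nu\lceil z/2^\nu\rceil$. Since $0\le\nu<\ell$, there are at most $2s\ell=q$ possible labels. □

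Let $\mathcal G$ be the event that, for all $p,c,v$,
$$\|A_p\|\le3\sqrt d,\qquad\|B_c\|\le d,\qquad\|\zeta_{p,v}\|\le\lambda^{-1/3},\qquad\langle x^*,e_1\rangle\ge\tfrac12 .$$

**Lemma 3.6** *We have $\mathbb P(\mathcal G)=1-o(1)$. On $\mathcal G$, the following hold:*

(i) *$F$ is smooth and $1$-Lipschitz, and $\|F\|\le1$;*

(ii) *$F(x^*)=0$ and $\langle F(x),x-x^*\rangle\ge\varepsilon\|x-x^*\|^2$ for all $x\in C$;*

(iii) *if $x\in C$ lies in no accepting cell, then $\langle F(x),x-x^*\rangle\ge4\varepsilon$.*

*Proof* By Lemma 2.3(i), we have $\|A_p\|\le3\sqrt d$ and $\|U_c\|\le3\sqrt m$ for all $p,c$, except with probability $Pe^{-d/2}+Qe^{-m/2}=o(1)$. The second bound gives $\|B_c\|\le d$.

Each bound on $\zeta_{p,v}$ fails with probability at most $\exp(-\lambda^{-2/3}/8)$. There are $\exp(O(dP\ln(1/\lambda)))$ pairs $(p,v)$, and $\lambda^{-2/3}/\ln(1/\lambda)\ge d^2/(3\ln d)$. The total failure probability is therefore $o(1)$.

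The common kernel is a uniformly random subspace of dimension at least $d/2$. Hence $\langle x^*,e_1\rangle^2$ has mean at least $1/2$ and variance $O(1/d)$. This proves the first assertion.

Assume $\mathcal G$. If $x$ lies in the cell $v$, then for every $p\le P$,
$$\|A_px-y_p(v)\|\le3dh+\lambda^{2/3}\tau_p\le2d^{-2}\tau_p .\tag{3.5}$$
Also $\|g_v(x)\|\le d^2$, and $g_v$ is $1$-Lipschitz. By Lemma 2.6, both $\|F\|$ and $\|DF\|$ are $O(d^{-1/2})$, which gives (i).

If $v$ has level $p\le P$, then (3.4), (3.5) and $A_px^*=0$ give
$$\langle g_v(x),x-x^*\rangle=\langle B_{J(y)}y,A_px\rangle\ge\tfrac12\tau_p-\tfrac2d\tau_p\ge\tfrac14\tau_1 .$$
If $v$ has level $P+1$ and is not accepting, the left side is at least $\frac12-\frac18-h\sqrt d\ge\frac14\tau_1$. In particular, every cell containing $x^*$ is accepting, so $F(x^*)=0$. For an accepting cell, the left side equals $\|x-x^*\|^2$. Finally,
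$$\frac{hd^{-5}\tau_1}{16}\ge\lambda^{10P+5}\ge\lambda^{15P}=\varepsilon .$$
Since $\sum_v\chi_v\ge1$ and $\|x-x^*\|^2\le4$ on $C$, both (ii) and (iii) follow. □

**Theorem 3.7** *For every $\beta\in(0,1/4)$ there is $d_0$ with the following property. Let $d\ge d_0$, $0<\varepsilon\le d^{-50}$ and*
$$M\le d^{5/4-\beta}\ln(1/\varepsilon).$$
*For every $M$-bit algorithm making fewer than $T_\beta(d,\varepsilon)$ evaluations, there is an admissible problem with $N=1$ on which its output is an $\varepsilon$-solution with probability less than $1/10$. The operator $F$ can be chosen smooth, with $F(x^*)=0$ and*
$$\langle F(x),x-x^*\rangle\ge\varepsilon\|x-x^*\|^2\quad\text{for all }x\in C.$$
*In particular, the Minty solution $x^*$ is the only solution of* (1.1).

*Proof* Fix the seed, and run the algorithm on the random operator of Construction 3.3. By (3.1), we may assume that its queries are $x_1,\dots,x_T$. We will prove that
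$$\mathbb P(\text{some query lies in an accepting cell})=o(1).\tag{3.6}$$
This suffices. On $\mathcal G$ the problem has the stated properties, and every $\varepsilon$-solution lies in an accepting cell by Lemma 3.6(iii). Averaging (3.6) over the seed then gives one fixed operator on which the algorithm succeeds with probability $o(1)$.

We use the following terms. A query *reaches level $p$* if it lies in a cell of level at least $p$. For a given point, this depends only on the matrices and noise vectors of levels below $p$. A *window* is an interval of times such that no query made before its last time lies in an accepting cell.

- A window is *$(p,j)$-rich* if it contains a subsequence of $j$ queries that reach level $p$, each at distance more than $\rho_p$ from the linear span of its predecessors in the subsequence.
- A window is *$(p,j)$-passing* if it contains a collection of at most $n$ queries that reach level $p+1$ and form the columns of a matrix with $j$ singular values at least $\lambda\rho_{p+1}$.

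The proof of (3.6) has four steps.

*Step 1. With probability $1-o(1)$, no query lies in a cell with label $Q+1$.*

Each query requires at most $d+1$ computations of a label. Number these computations in order, counting repetitions, so that there are at most $Q$. Consider a modified run in which the $i$th computation takes the maxima defining $a(y)$ and $b(y)$ only over $c<i$. Its label is then at most $i$.

In the modified run, the input $y$ of the $i$th computation is independent of $U_i,\dots,U_Q$. For $c\ge i$, Lemma 2.3(ii) gives
$$\mathbb P(|D_c(y)|>\theta)\le2e^{-w\theta^2/8}=2e^{-3\ell}\le2Q^{-3}.$$
With probability at least $1-2/Q$, none of these events occurs. In that case every modified label equals the true label, so the two runs coincide and all labels are at most $Q$.

Let $\mathcal G'$ be the event that $\mathcal G$ holds and label $Q+1$ is never met. Then $\mathbb P(\mathcal G')=1-o(1)$.

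*Step 2. Fix $p\le P$, $j\in\{1,k\}$, a time $t_0$ and a state $z\in\{0,1\}^M$. Let $\mathcal B$ be the event that $\mathcal G'$ holds, $z_{t_0}=z$, and some window starting at $t_0$ is $(p,j)$-passing but not $(p,n)$-rich. Then*
$$\mathbb P(\mathcal B)\le\lambda^{jm/8}.\tag{3.7}$$

For each set $\Sigma\subset\{1,\dots,Q\}$ with $|\Sigma|\le q$, we define a *$\Sigma$-run*. Start the algorithm at time $t_0$ in the fixed state $z$, whether or not the actual run visits that state. Start with the subspace $V=\{0\}$, and treat each query $x$ as follows.

(a) If $x$ reaches level $p$ and $\operatorname{dist}(x,V)>\rho_p$, replace $V$ by $V+\mathbb Rx$. Halt if $\dim V=n$.

(b) If $x$ reaches level $p$, observe $y_p(v)$ for every cell $v$ containing $x$ for which it has not yet been observed.

(c) Halt if the time is $T$, if $x$ lies in an accepting cell, or if $x$ lies in a cell of level $p$ whose label is outside $\Sigma$. Otherwise give $F(x)$ to the algorithm.

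Let $\mathcal E_\Sigma$ be the event that the final $V$ contains a $j$-dimensional subspace on which $\|A_pu\|\le\lambda\|u\|$.

We first show that $\mathcal B$ implies $\mathcal E_\Sigma$ for some $\Sigma$. Take a window as in $\mathcal B$, and build $V$ from its queries by rule (a). The window is not $(p,n)$-rich, so $\dim V<n$. Every query in it that reaches level $p$ is within $\rho_p$ of $V$.

If a cell $v$ of level $p$ contains one of these queries, then (3.5) gives
$$\operatorname{dist}(y_p(v),A_pV)\le2d^{-2}\tau_p+3\sqrt d\,\rho_p\le3d^{-2}\|y_p(v)\| .$$
By Lemma 3.5, the set $\Sigma$ of labels of these cells has at most $q$ elements. On $\mathcal G'$ it does not contain $Q+1$. The $\Sigma$-run therefore follows the actual run through the last query of the window.

Let $X$ be the matrix of queries that makes the window $(p,j)$-passing, and put $X'=P_VX$. By (3.5), each column $x$ of $X$ satisfies $\|A_px\|\le2\tau_p$. Hence
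$$\|X-X'\|\le\sqrt n\,\rho_p,\qquad\|A_pX'\|\le3\sqrt n\,\tau_p .$$
Since $\lambda\rho_{p+1}=\tau_p/\lambda^2$, the matrix $X'$ has $j$ singular values at least $\tau_p/(2\lambda^2)$. On the corresponding subspace of $V$,
$$\|A_pu\|\le6\sqrt n\,\lambda^2\|u\|\le\lambda\|u\| .$$
Thus $\mathcal E_\Sigma$ occurs.

We next bound the probability of $\mathcal E_\Sigma$ for a fixed $\Sigma$. Condition on all the $U_c$, and on the matrices and noise vectors of all levels other than $p$. Let $\Pi$ be the orthogonal projection onto the sum of the ranges of $B_c$, $c\in\Sigma$. Its rank is at most $qw\le m/4$.

For $c\in\Sigma$ we have $A_p^{\mathsf T}B_c=(\Pi A_p)^{\mathsf T}B_c$. No answer in the $\Sigma$-run involves $x^*$, because of (c). The $\Sigma$-run is therefore a function of $\Pi A_p$ and the observations in (b).

Given $A_p$, each new observation is conditionally normal with mean $A_pv$ and covariance $\sigma_p^2I$. Define a second law $\mathbb P'$ by replacing this mean with $A_pP_Vx$, where $x$ and $V$ are the current query and subspace. If $\|A_p\|\le3\sqrt d$, the two means differ by at most
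$$3\sqrt d\,(h\sqrt d+\rho_p)\le6\sqrt d\,\lambda\sigma_p .$$
There are at most $Q$ observations, and $36dQ\lambda^2\le1$ by (3.3). Applying Lemma 2.5 conditionally on $A_p$, and then Jensen's inequality, we obtain
$$\mathbb P\big(\mathcal E_\Sigma,\ \|A_p\|\le3\sqrt d\big)\le\sqrt{e\,\mathbb P'(\mathcal E_\Sigma)} .\tag{3.8}$$

In orthonormal coordinates on the range of $I-\Pi$, the matrix $A'=(I-\Pi)A_p$ is Gaussian and has at least $3m/4$ rows. It is independent of $\Pi A_p$. Let $b_1,b_2,\dots$ be the orthonormal vectors obtained by the Gram–Schmidt process as $V$ grows.

Under $\mathbb P'$, the run depends on $A'$ only through $A'b_1,A'b_2,\dots$. Each $b_i$ is determined by the preceding products and by data independent of $A'$. If the run halts early, complete the list to $n$ orthonormal vectors by a fixed rule. By rotational invariance, $G=A'[b_1,\dots,b_n]$ is a Gaussian matrix.

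On $\mathcal E_\Sigma$ we have $\|Gu\|\le\lambda\|u\|$ on a $j$-dimensional subspace. Since $n\le m/4$ and $\lambda\sqrt n\le\lambda^{2/3}$, Lemma 2.4 gives
$$\mathbb P'(\mathcal E_\Sigma)\le n^j\lambda^{jm/3}.$$
There are at most $(Q+1)^q\le e^{m/4}$ sets $\Sigma$. From (3.8) and $\lambda\le d^{-3}$, we conclude that
$$\mathbb P(\mathcal B)\le e^{m/4}(en^j)^{1/2}\lambda^{jm/6}\le\lambda^{jm/8}.$$

*Step 3. With probability $1-o(1)$, both of the following hold:*

(A) *every $(P,1)$-passing window starting at time $1$ is $(P,n)$-rich;*

(B) *for $1\le p<P$, every $(p+1,n_0)$-rich window is $(p,n)$-rich.*

Statement (A) follows from (3.7) with $j=1$, because the initial state is fixed.

For (B), take $j=k$ and sum (3.7) over all $p$, $t_0$ and $z$. This is the only place where the memory bound is used. By (3.3), the sum is at most
$$PT2^Me^{-M_0}\le PT(2/e)^{M_0}=o(1),$$
since $M_0\ge d$ and $\ln(PT)=o(d)$.

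It remains to check that a $(p+1,n_0)$-rich window is $(p,k)$-passing. Write $\rho=\rho_{p+1}$, and form a matrix from the $n_0$ queries in the definition of richness. The product of its singular values is the product of the successive distances, so it exceeds $\rho^{n_0}$. Each singular value is at most $2\sqrt{n_0}\le1/\lambda$. If the $k$th largest were less than $\lambda\rho$, we would have
$$\rho^{n_0}<\lambda^{-k}(\lambda\rho)^{n_0-k}.$$
As $n_0=6Pk$, this means $\rho<\lambda^{6P-2}$. But $\rho=\lambda^{5(P-p)+2}\ge\lambda^{5P-3}$, a contradiction.

*Step 4. If* (A) *and* (B) *hold, then no query lies in an accepting cell.*

Suppose that $x_t$ is the first query in an accepting cell. It reaches level $P+1$, and
$$\|x_t\|\ge\tfrac18-h\sqrt d\ge\lambda\rho_{P+1}.$$
Thus $[1,t]$ is a $(P,1)$-passing window, and by (A) it is $(P,n)$-rich.

Since $n=rn_0$, every $(p+1,n)$-rich window contains $r$ disjoint $(p+1,n_0)$-rich windows. To see this, divide its subsequence into consecutive groups of length $n_0$. By (B), each of these windows is $(p,n)$-rich.

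Descending from level $P$ to level $1$, we obtain $r^{P-1}$ disjoint windows in $[1,t]$, each containing at least $n$ queries. Hence $t\ge nr^{P-1}>T$, which is impossible. This proves (3.6) and the theorem. □

**Remark 3.8** (1) The permitted memory is enough to solve the hard problems slowly. By Lemma 3.6, the mapping $S=P_C\circ(I-\varepsilon F)$ satisfies
$$\|Sx-x^*\|^2\le(1-\varepsilon^2)\|x-x^*\|^2\quad\text{for all }x\in C.\tag{3.9}$$
Iterating $S$ and rounding to an $(\varepsilon^3/8)$-net gives an $\varepsilon$-solution with $O(d\ln(1/\varepsilon))$ bits and $O(\varepsilon^{-2}\ln(1/\varepsilon))$ evaluations.

(2) The theorem applies to every variant of the methods in [7, 10, 16, 19] whose retained half-spaces and iterates fit into $M$ bits. The rules for inertia, line search, and deletion or aggregation of half-spaces are arbitrary. Taking $F_1=\dots=F_N$ gives the same bound for every $N$.

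(3) At $\varepsilon=\exp(-d^{3/4})$, every algorithm with $d^{2-\beta}$ bits needs $\exp(d^{\beta/5})$ evaluations. At this accuracy one vector occupies about $d^{7/4}$ bits, and Algorithm 3.1 uses $O(d^{7/4})$ evaluations.

## 4 Application to feasibility and fixed point problems

Let $\Omega\subset C$ be a convex set containing a ball of radius $\varepsilon$. A *fixed separation oracle* for $\Omega$ is a function on $C$. It reports success on $\Omega$, and at every other point $x$ it returns a vector $g(x)$ with
$$\langle g(x),x-z\rangle>0\quad\text{for all }z\in\Omega .$$
Oracles that are consistent over time in this sense are the setting of the algorithms in [4]. The lower bounds of [2] allow the answers to change with time.

In the two corollaries below, Definition 2.2 is used with the indicated oracle in place of $F$.

**Corollary 4.1** *Let $\beta,d,\varepsilon,M$ be as in Theorem 3.7. For every $M$-bit algorithm making fewer than $T_\beta(d,\varepsilon)$ oracle calls, there are a ball $\Omega\subset C$ of radius $\varepsilon$ and a fixed separation oracle for it such that the output lies in $\Omega$ with probability less than $1/10$.*

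*Proof* On $\mathcal G$, let $\Omega$ be the ball of radius $\varepsilon$ centered at $(1-\varepsilon)x^*$. Its points are within $2\varepsilon$ of $x^*$. If $x\in C$ lies in no accepting cell, then Lemma 3.6 gives $\langle F(x),x-z\rangle\ge2\varepsilon$ for all $z\in\Omega$. Hence $x\notin\Omega$, and we set $g(x)=F(x)$. At all other points outside $\Omega$, set $g(x)=x-(1-\varepsilon)x^*$.

The runs with this oracle and with $F$ agree until a query lies in an accepting cell. Every point of $\Omega$ lies in such a cell, so (3.6) applies. □

**Corollary 4.2** *Let $\beta,d,\varepsilon,M$ be as in Theorem 3.7. For every $M$-bit algorithm making fewer than $T_\beta(d,\varepsilon)$ evaluations, there is a $2$-Lipschitz quasi-nonexpansive mapping $S:C\to C$ with a unique fixed point such that the output is a point of $C$ within distance $\varepsilon$ of that fixed point with probability less than $1/10$.*

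*Proof* Take $S=P_C\circ(I-\varepsilon F)$. By (3.9) it is quasi-nonexpansive with the unique fixed point $x^*$. One evaluation of $F$ determines one evaluation of $S$. By Lemma 3.6, every $x\in C$ with $\|x-x^*\|\le\varepsilon$ lies in an accepting cell. Now apply (3.6). □

## 5 Conclusion

For Lipschitz equilibrium problems of the form (2.1) with a Minty solution, keeping all half-spaces gives an $\varepsilon$-solution in $O(d\ln(1/\varepsilon))$ evaluations. We have shown that, for $0<\beta<1/4$, large $d$ and sufficiently small $\varepsilon$, keeping only $d^{1/4-\beta}$ vectors at working precision raises the worst-case cost to at least $\exp(d^{\beta/5})$. The operator is fixed, smooth and evaluated exactly.

We do not know whether the factor $\sqrt{\ln d\,\ln(1/\varepsilon)}$ in the exponent is optimal. The proof does not cover memories between $d^{1/4}$ and $d$ vectors, because Lemma 3.5 exposes about $n^4$ directions on an $n$-dimensional subspace. The construction does not provide monotonicity, so we make no claim about monotone problems or convex minimization.
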